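# Universality of Group Equivariant Convolutional Quantum Ansätze through One Hamiltonian and Its Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zheng, Li, Liu, Strelchuk and Kondor that the $S_n$-equivariant Convolutional Quantum Alternating ansatz ($S_n$-CQA), driven by any path-connected problem Hamiltonian, generates every unitary on a given $S_n$ irrep. We use one explicit combination $D$ of Young–Jucys–Murphy (YJM) elements together with its square. By the product rule, commutators with $D$ and $D^2$ can erase any chosen row or column of a matrix, so the entries of the problem Hamiltonian can be isolated one at a time. No comparison of spectral gaps, generic choice of parameters or Vandermonde determinant is needed, and neither is Yamabe's theorem. The same argument recovers the universality of the Quantum Approximate Optimization Algorithm (QAOA) with tunable couplings, and the generation of $\mathrm{SU}(d)$-symmetric circuits, up to relative phases, by 4-local and even 3-local symmetric gates.

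## I. Introduction

Variational algorithms such as QAOA [1] build circuits by alternating the time evolutions of a few simple Hamiltonians. When a problem has a symmetry, it is natural to use Hamiltonians that share it, but symmetry and locality together can severely limit the reachable unitaries [2, 3]. For qudits with global $\mathrm{SU}(d)$ symmetry, Zheng et al. [4] proposed the $S_n$-CQA, which alternates a problem Hamiltonian with quadratic polynomials in the YJM-elements. Their main theorem, *restricted universality*, says that this ansatz reaches every unitary on an $S_n$ irrep whenever the problem Hamiltonian is path-connected there. The ansatz was later used to construct symmetric unitary designs [5].

The proof in [4] has five steps:

- $(a)$ A case analysis over quadruples of standard tableaux shows that second-order YJM-elements distinguish all transitions between basis states.
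- $(b)$ A mixer with pairwise different spectral gaps is found by avoiding finitely many hyperplanes.
- $(c)$ Following Kuranishi [6], a Vandermonde matrix is inverted to extract matrix units from the problem Hamiltonian.
- $(d)$ Commutators along paths give the remaining matrix units.
- $(e)$ A passage to the real form and Yamabe's theorem on arcwise connected subgroups [7] lead from the Lie algebra to the group.

The other tools known to us do not remove this work. The graph criteria of quantum control [8, 9] assume conditions on spectral gaps, which is what $(a)$ and $(b)$ supply. The recent criterion of [10] assumes that the diagonal gates are dense in a maximal torus, which fails for YJM mixers on large irreps. Hulse, Liu and Marvian [11] treat the set of all 3-local symmetric gates by induction on the number of qudits, and their theorem does not concern an arbitrary problem Hamiltonian.

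In this paper we show that the gaps never have to be compared. After recalling the Young basis in Section II, we write down in Section III a linear mixer $D$ with distinct *eigenvalues*. Its square is also a mixer, and the product rule for $[D^2,A]$ takes the place of $(a)$–$(c)$. We keep the classical step $(d)$, and replace $(e)$ by a standard use of the inverse function theorem from control theory (cf. [12]). This proves restricted universality in full, with exact generation (Theorem 1). We then recover the two applications in [4] and the 3-locality theorem of [11] (Theorems 2 and 3).

The closest precedents concern spins. Giorda, Zanardi and Lloyd [13] showed that $J_x,J_z,J_z^2$ are universal on each spin irrep. Their Eq. (24) is the spin case of the identity we use, after which they argue by induction in the enveloping algebra of $\mathfrak{su}(2)$. The pair $J_z,J_z^2$ also appears in [4, Corollary VI.3], where it is treated by comparing gaps. Our contribution is to reduce the $S_n$ problem to one such pair and to use the identity to erase rows and columns.

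Complete proofs are in the Supplemental Material (SM) below. Its first section contains the whole proof of Theorem 1.

## II. Background on the Young Basis

Let $V=\mathbb C^d$ and $n\ge2$. By Schur–Weyl duality,
$$
V^{\otimes n}=\bigoplus_\lambda W_\lambda\otimes S^\lambda ,
$$
where $\lambda$ runs over Young diagrams with $n$ boxes and at most $d$ rows, and $W_\lambda$ and $S^\lambda$ are irreps of $\mathrm{SU}(d)$ and $S_n$. The $\mathrm{SU}(d)$-symmetric operators are those of the form $\bigoplus_\lambda I\otimes A_\lambda$. They act identically on all copies of $S^\lambda$, so we work with one copy.

**Definition 1.** The *YJM-elements* are $X_k=\sum_{j<k}(j\,k)\in\mathbb C[S_n]$ for $2\le k\le n$. As in [4, Theorem 1], we put $X_1=I$.

For a standard Young tableau $T$, the *content* $\alpha_T(k)$ is the column index minus the row index of the box containing $k$. We use the following classical description of the *Young basis* [14–16].

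**Theorem (Jucys, Murphy).** *The irrep $S^\lambda$ has an orthonormal basis $\{|v_T\rangle\}$, indexed by the standard tableaux of shape $\lambda$, such that $X_k|v_T\rangle=\alpha_T(k)|v_T\rangle$ for $2\le k\le n$.*

## III. $S_n$-CQA Ansätze from One Hamiltonian and Its Square

A *mixer* is a Hamiltonian $H_M=\sum_{k\le l}\beta_{kl}X_kX_l$ with real coefficients. Since $X_1=I$, constant and linear terms are included. Given an $\mathrm{SU}(d)$-symmetric problem Hamiltonian $H_P$, an $S_n$-CQA circuit is a finite product
$$
e^{-iH_M^{(p)}}e^{-i\gamma_pH_P}\cdots e^{-iH_M^{(1)}}e^{-i\gamma_1H_P}, \tag{1}
$$
with independent real parameters in each layer.

**Definition 2.** The graph $\mathcal G_H$ of an $N\times N$ Hermitian matrix $H$ has vertices $1,\dots,N$, with an edge between $a\ne b$ when $H_{ab}\ne0$. We call $H$ *path-connected* if $\mathcal G_H$ is connected. On $S^\lambda$, matrices are taken in the Young basis.

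### A. Restricted Universality in $S_n$ Irreps

Our first step is to pack all the contents of a tableau into one number. Set
$$
D=\sum_{k=2}^n(2n)^kX_k. \tag{2}
$$
Both $D$ and $D^2$ are mixers, and both are diagonal in the Young basis.

**Lemma 1.** *Different standard tableaux with $n$ boxes, whether or not they have the same shape, give different eigenvalues of $D$.*

Many gaps of $D$ may coincide, and this does no harm. A commutator with $D$ multiplies the $(a,b)$ entry of a matrix by a difference of eigenvalues $x_a-x_b$. A commutator with $D^2$ multiplies it by $(x_a+x_b)(x_a-x_b)$. From the sum and the difference we recover the factors $x_a$ and $x_b$ separately, so we can act on rows and on columns independently. Writing $E_{ab}$ for the matrix units, we obtain the key lemma.

**Lemma 2.** *Let $D=\operatorname{diag}(x_1,\dots,x_N)$ be any diagonal matrix with distinct entries, and let $H$ be Hermitian. Suppose a complex Lie subalgebra $\mathfrak g\subset\mathfrak{gl}(N,\mathbb C)$ contains $D$, $D^2$ and $H$. Then it contains $E_{ab}$ and $E_{aa}-E_{bb}$ for all $a\ne b$ in the same connected component of $\mathcal G_H$.*

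To pass from commutators to circuits, we define the Lie algebra directly from the group. Let $G$ be any subgroup, not necessarily closed, of the block diagonal group $K=\prod_{j=1}^r\mathrm U(N_j)$. Only $r=1$ is needed for Theorem 1. Call a block diagonal Hermitian matrix $A$ *available* if $e^{-itA}\in G$ for all real $t$, and let $\mathfrak g(G)$ be the complex span of the available matrices.

**Lemma 3.** *The space $\mathfrak g(G)$ is a Lie algebra. If it equals $\bigoplus_j\mathfrak{gl}(N_j,\mathbb C)$, then $G=K$.*

The three lemmas combine to give the main theorem of [4].

**Theorem 1.** *Let $H_P$ be any Hamiltonian that is path-connected on $S^\lambda$. Restricted to $S^\lambda$, together with its isomorphic copies in $V^{\otimes n}$, the time evolutions of $H_P$ and the products $X_kX_l$ generate $\mathrm U(S^\lambda)$. Thus every unitary on $S^\lambda$ is exactly a finite circuit (1). The evolutions of $I$, $D$, $D^2$ and $H_P$ already suffice.*

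If $H_P$ is not path-connected, the same proof applies to the span of any one connected component. The square cannot be omitted from Lemma 2: in a spin irrep of any dimension, $J_z$ has distinct eigenvalues and $J_x$ is path-connected, yet they generate a Lie algebra of dimension at most three.

### B. Universality of QAOA

The symmetric group enters only through Lemma 1. On $n$ qubits, the operator $\sum_k2^kZ_k$ built from Pauli $Z$ matrices can play the role of $D$. With the convention $Z_0=I$ of [4], this gives their second theorem.

**Theorem 2.** *Let $H$ be path-connected in the computational basis. The time evolutions of $H$ and of the Hamiltonians $\sum_{0\le k\le l\le n}\beta_{kl}Z_kZ_l$ generate $\mathrm U(2^n)$.*

### C. Locality of $\mathrm{SU}(d)$-symmetric Quantum Circuits

Let $\mathcal V_k$ be the group generated by symmetric unitaries acting on at most $k$ qudits. Then $\mathcal V_n=\prod_\lambda\mathrm U(S^\lambda)$, and we put $\mathcal{SV}_n=\prod_\lambda\mathrm{SU}(S^\lambda)$. Let $\mathrm{CQA}\subset\mathcal V_n$ be the group of circuits (1) with problem Hamiltonian $H_S=\sum_{j=1}^{n-1}(j,j+1)$.

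**Theorem 3.** *For every $d\ge2$, we have $\mathcal{SV}_n\subset\mathrm{CQA}$ and $\mathcal{SV}_n\subset\mathcal V_3\subset\mathcal V_4$.*

The statements for $\mathrm{CQA}$ and $\mathcal V_4$ are from [4], and the one for $\mathcal V_3$ is from [11]. Since Lemma 1 also separates tableaux of different shapes, Lemma 2 handles all sectors at once. The only terms of $D^2$ that touch four qudits are double transpositions, and modulo central elements we obtain these from commutators of 3-cycles.

## Discussion

The proof shows why second order is enough in $S_n$-CQA. First-order YJM-elements label the basis states, and a single square turns commutators into left and right multiplications. The argument therefore applies to any commuting family of Hamiltonians with simple joint spectrum whose linear and quadratic terms can be tuned.

### Open Problems

$(a)$ Our argument says nothing about efficiency, since isolating one entry uses commutators nested to a depth proportional to $\dim S^\lambda$. Which unitaries can be approximated with polynomially many layers? $(b)$ The mixers $X_k$ and $X_k^2$ are 3-local. For which problem Hamiltonians do they suffice without the cross terms?

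## References

1. E. Farhi, J. Goldstone and S. Gutmann, *A quantum approximate optimization algorithm*, arXiv:1411.4028.
2. I. Marvian, *Restrictions on realizable unitary operations imposed by symmetry and locality*, Nat. Phys. **18**, 283 (2022).
3. I. Marin, *L'algèbre de Lie des transpositions*, J. Algebra **310**, 742 (2007).
4. H. Zheng, Z. Li, J. Liu, S. Strelchuk and R. Kondor, *Speeding up learning quantum states through group equivariant convolutional quantum ansätze*, PRX Quantum **4**, 020327 (2023), arXiv:2112.07611.
5. Z. Li, H. Zheng, J. Liu, L. Jiang and Z.-W. Liu, *Designs from local random quantum circuits with SU(d) symmetry*, arXiv:2309.08155.
6. M. Kuranishi, *On everywhere dense imbedding of free groups in Lie groups*, Nagoya Math. J. **2**, 63 (1951).
7. H. Yamabe, *On an arcwise connected subgroup of a Lie group*, Osaka Math. J. **2**, 13 (1950).
8. C. Altafini, *Controllability of quantum mechanical systems by root space decomposition of su(N)*, J. Math. Phys. **43**, 2051 (2002).
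9. U. Boscain, M. Caponigro, T. Chambrion and M. Sigalotti, *A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule*, arXiv:1101.4313.
10. Q. Chen, J.-S. Huang and Y. Xue, *Lie-theoretic criteria with maximal torus certificates for quantum-gate universality*, arXiv:2604.25971.
11. A. Hulse, H. Liu and I. Marvian, *A framework for semi-universality: Semi-universality of 3-qudit SU(d)-invariant gates*, arXiv:2407.21249.
12. V. Jurdjevic and H. J. Sussmann, *Control systems on Lie groups*, J. Differential Equations **12**, 313 (1972).
13. P. Giorda, P. Zanardi and S. Lloyd, *Universal quantum control in irreducible state-space sectors: application to bosonic and spin-boson systems*, arXiv:quant-ph/0308133.
14. A.-A. A. Jucys, *Symmetric polynomials and the center of the symmetric group ring*, Rep. Math. Phys. **5**, 107 (1974).
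15. G. E. Murphy, *A new construction of Young's seminormal representation of the symmetric groups*, J. Algebra **69**, 287 (1981).
16. A. Okounkov and A. Vershik, *A new approach to representation theory of symmetric groups*, Selecta Math. **2**, 581 (1996).

---

# Supplemental Material

## I. Proof of Restricted Universality

**Proof of Lemma 1.** Let $k\ge2$ be the smallest number placed differently in two standard tableaux $T$ and $T'$. Its two positions are different boxes that can be added to the same Young diagram, so one is strictly above and to the right of the other. Hence $0<|\alpha_T(k)-\alpha_{T'}(k)|<2n$. By (2), the two eigenvalues of $D$ are different modulo $(2n)^{k+1}$. ∎

**Proof of Lemma 2.** For $A\in\mathfrak g$ we have
$$
[D^2,A]=D[D,A]+[D,A]D,\qquad [D,[D,A]]=D[D,A]-[D,A]D .
$$
Adding and subtracting shows that $D[D,A]$ and $[D,A]D$ lie in $\mathfrak g$. So for each index $c$, the algebra $\mathfrak g$ is preserved by the maps
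$$
R_c(A)=(D-x_cI)[D,A],\qquad C_c(A)=[D,A](D-x_cI).
$$
The map $R_c$ erases row $c$, and $C_c$ erases column $c$. Both erase the diagonal and multiply every other entry by a nonzero number, because the $x_j$ are distinct.

Let $\{a,b\}$ be an edge of $\mathcal G_H$. Starting from $H$, erase every row except $a$ and every column except $b$. What remains is a nonzero multiple of $E_{ab}$, so $E_{ab}\in\mathfrak g$.

For distinct $a,b,c$ we have $[E_{ab},E_{bc}]=E_{ac}$. Following a path without repeated vertices therefore gives $E_{ab}\in\mathfrak g$ for all $a\ne b$ in one component. Finally, $[E_{ab},E_{ba}]=E_{aa}-E_{bb}$. ∎

**Proof of Lemma 3.** If $A$ and $B$ are available, so is $e^{-isA}Be^{isA}$ for every real $s$. Differentiating at $s=0$ within the finite-dimensional space $\mathfrak g(G)$ gives $[A,B]\in\mathfrak g(G)$. By bilinearity, $\mathfrak g(G)$ is a Lie algebra.

Suppose it equals $\bigoplus_j\mathfrak{gl}(N_j,\mathbb C)$. Then it has a basis of available matrices $A_1,\dots,A_m$, where $m=\sum_jN_j^2=\dim K$. The map
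$$
\mathbb R^m\to K,\qquad (t_1,\dots,t_m)\mapsto e^{-it_1A_1}\cdots e^{-it_mA_m}
$$
takes values in $G$ and has linearly independent partial derivatives at $0$. By the inverse function theorem, $G$ contains a neighborhood of $I$ in $K$. Such a neighborhood generates the connected group $K$. ∎

**Proof of Theorem 1.** Let $G\subset\mathrm U(S^\lambda)$ be generated by the evolutions of $I$, $D$, $D^2$ and $H_P$. The Lie algebra $\mathfrak g(G)$ contains these four matrices. By Lemmas 1 and 2 it contains all traceless matrices, and together with $I$ these span $\mathfrak{gl}(S^\lambda)$. Lemma 3 gives $G=\mathrm U(S^\lambda)$.

Since $I$, $D$ and $D^2$ are mixers, every element of $G$ has the form (1). Since the $X_kX_l$ commute, each mixer evolution is a product of their individual evolutions. ∎

## II. Proof of the Universality of QAOA

**Proof of Theorem 2.** By uniqueness of binary expansions, $D=\sum_{k=1}^n2^kZ_k$ has distinct eigenvalues on the computational basis. The matrices $I$, $D$ and $D^2$ all have the form $\sum\beta_{kl}Z_kZ_l$. Apply Lemmas 2 and 3 as in the proof of Theorem 1. ∎

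## III. Proof of the Locality Theorem

We need two further lemmas. The first, including its argument, is from [4, Lemma III.1].

**Lemma III.1.** *The Hamiltonian $H_S$ is path-connected on every $S^\lambda$.*

*Proof.* By Young's orthogonal form [16], the phases of the Young basis can be chosen so that every $(j,j+1)$ has nonnegative off-diagonal entries. These entries cannot cancel in $H_S$. The span of a connected component of $\mathcal G_{H_S}$ is therefore invariant under all adjacent transpositions, and hence under $S_n$. By irreducibility it is all of $S^\lambda$. ∎

**Lemma III.2.** *If a Lie subalgebra $\mathfrak h\subset\mathbb C[S_n]$ contains all 3-cycles and the center of $\mathbb C[S_n]$, then it contains all double transpositions.*

*Proof.* We may assume $n\ge4$. Composing permutations from right to left, we have
$$
\begin{aligned}
[(123),(124)]&=(13)(24)-(14)(23),\\
[(142),[(123),(345)]]&=(23)(45)-(15)(34)-(345)+(153),
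\end{aligned}
$$
where the second identity is needed only for $n\ge5$. Both remain true after relabeling the points.

By the first identity, the class of a double transposition in the vector space $\mathbb C[S_n]/\mathfrak h$ depends only on its four-point support. By the second, this class does not change when one point of the support is replaced. Thus all double transpositions have the same class. Their average is central, so that class is zero. ∎

**Proof of Theorem 3.** We regard symmetric operators as block diagonal matrices on $\bigoplus_\lambda S^\lambda$. Let $G$ be either $\mathrm{CQA}$ or $\mathcal V_3$, and let $\mathcal Z$ be the group of unitaries that are scalar on each block. Put $\mathfrak g=\mathfrak g(G\mathcal Z)$. It contains all block scalars, and in particular the image of the center of $\mathbb C[S_n]$.

We claim that $D,D^2,H_S\in\mathfrak g$. For $G=\mathrm{CQA}$ they are available by definition. For $G=\mathcal V_3$, let $\sigma$ be a permutation moving at most three points. Then $\sigma+\sigma^{-1}$ and $i(\sigma-\sigma^{-1})$ are available, so $\sigma\in\mathfrak g$. This gives $D,H_S\in\mathfrak g$. Lemma III.2, applied to the preimage of $\mathfrak g$ in $\mathbb C[S_n]$, adds the double transpositions. A product of two transpositions is the identity, a 3-cycle or a double transposition, so $D^2\in\mathfrak g$ as well.

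By Lemmas 1, 2 and III.1, $\mathfrak g$ contains every traceless matrix supported on a single block. With the block scalars, this gives $\mathfrak g=\bigoplus_\lambda\mathfrak{gl}(S^\lambda)$, and Lemma 3 yields $G\mathcal Z=\mathcal V_n$. Since $\mathcal Z$ is central, every group commutator of $\mathcal V_n$ lies in $G$.

It remains to note that every $U\in\mathrm{SU}(N)$ is a commutator in $\mathrm U(N)$. In an eigenbasis,
$$
U=\operatorname{diag}(u_1,\dots,u_N)=\Delta P\Delta^{-1}P^{-1},
$$
where $\Delta=\operatorname{diag}(u_1,\,u_1u_2,\,\dots,\,u_1\cdots u_N)$ and $P$ is the cyclic shift $e_j\mapsto e_{j+1}$. Applying this in each block gives $\mathcal{SV}_n\subset G$. ∎
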